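# From local error bounds to LICQ by adding variables: $\mathcal C^1$ parametrizations that preserve KKT points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under constant-rank conditions, a feasible set can be rewritten locally so that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds. This may be impossible under the weaker local error bound (LEB) condition, and linear independence (LICQ) may be out of reach even for linear constraints. We prove that both obstructions disappear when variables can be added. If a system of $\mathcal C^1$ constraints satisfies LEB at a point, then a compact feasible neighbourhood of that point is the image of a box under a $\mathcal C^1$ map that sends tangent cones onto tangent cones. For every $\mathcal C^1$ objective, the resulting box-constrained problem has neither missing nor spurious KKT points. If the feasible set is compact and LEB holds at all its points, the same is true globally, with one smooth inequality besides the box and with LICQ everywhere. The proofs use a nonlinear Fourier–Motzkin elimination, which succeeds exactly when LEB holds. These are existence results, and the number of new variables is large. Examples show that LEB cannot be weakened to Abadie's condition, and that the map cannot always be $\mathcal C^2$, even for quadratic constraints.

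## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be the feasible set of
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\tag{NLP}$$
where $f$ and the finitely many components of $h$ and $g$ are $\mathcal C^1$ functions on $\mathbb R^n$.

A constraint qualification (CQ) depends on how $\Omega$ is described. One may therefore ask which weak CQs allow a new description satisfying a strong one. Lu [10] showed that the constant rank CQ allows a description satisfying MFCQ, and Minchenko [12] extended this to the constant rank of the subspace component condition (CRSC). Andreani, da Rosa and Secchin [1] studied such *reductions* systematically. They consist of discarding constraints (O1) and replacing inequalities by equalities (O2). Their constrained CRSC (C-CRSC) yields both a reduction to MFCQ and LEB, and is described in [2] as the weakest known CQ that guarantees such a reduction.

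Reductions have limits. There are systems with LEB that admit no reduction to MFCQ [1, Examples 3 and 4], and no description of a square pyramid satisfies LICQ at the apex. We therefore allow a third operation:

O3. substitute $x=\varphi(z)$, where $z$ may have more components than $x$.

Such substitutions often create stationary points. For instance, replacing $x\ge0$ by $x=z^2$ makes $z=0$ stationary for every objective. To exclude this, we require the derivative of $\varphi$ to map each tangent cone of the new feasible set *onto* the corresponding tangent cone of $\Omega$. We call such a map *exact*.

**Example 1.** The system $0\le x_1\le x_2^2$ from [1, Example 4] satisfies LEB. No description of its solution set satisfies MFCQ at the origin, because the tangent cone there is a line while the set has interior points arbitrarily close by. Nevertheless, $\varphi(t,y)=(ty^2,y)$ is exact from $[0,1]\times[-1,1]$ onto the part of the set with $|x_2|\le1$. It is a local diffeomorphism where $y\neq0$, and its derivative maps the tangent cone onto $\{0\}\times\mathbb R$ where $y=0$.

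We show that this phenomenon is general. Our results are the following.

- *LEB reduces locally to box constraints.* If LEB holds at $x^*$, a compact neighbourhood of $x^*$ in $\Omega$ is an exact $\mathcal C^1$ image of a box (Theorem 3). By [1, Theorem 6], this covers C-CRSC and all stronger CQs.
- *On compact sets, LEB reduces globally to LICQ.* If $\Omega$ is compact and LEB holds at all its points, then $\Omega$ is an exact $\mathcal C^1$ image of the product of a box and a compact domain with smooth boundary (Theorem 4).
- *LEB is characterized by elimination.* It holds if and only if, at every stage of a nonlinear Fourier–Motzkin elimination, the constraints with zero gradient are locally redundant (Theorem 1).

Exactness adapts to sets with corners the "$1\Rightarrow1$" criterion of Levin, Kileel and Boumal [9]. Their parameter spaces have no boundary, so their criterion can hold only where the tangent cone is a subspace. For systems of equations, Behling and Iusem [3] showed that an error bound makes the solution set a manifold, so the difficulty lies in the inequalities. Uniformization [4] and $\mathcal C^1$ triangulation [14] parametrize subanalytic and semialgebraic sets, but do not preserve tangent cones. Other criteria for LEB, based on MFCQ for subsystems, appear in [6, 7]. We also borrow three classical ideas: Fourier–Motzkin elimination [5], Whitney's function that is nonconstant on an arc of critical points [16], and Nash's use of spirals to increase lengths [13].

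Section 2 defines exact parametrizations. Section 3 uses elimination to write $\Omega$ as an iterated band between graphs, and Section 4 parametrizes one band. Section 5 contains the two main theorems and the counterexamples, and Section 6 concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, $d(x,X)$ is the distance from $x$ to $X$, $t_+=\max\{t,0\}$, and $x_{<k}=(x_1,\dots,x_{k-1})$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on the point considered or on the small parameters.

## 2 Error bounds and exact parametrizations

For a closed set $X$, the tangent cone $T_X(x)$ consists of the limits of vectors $d^\nu$ such that $x+t_\nu d^\nu\in X$ for some $t_\nu\downarrow0$.

We write each equality in (NLP) as two inequalities. This affects neither the KKT points nor LEB. Thus, from now on,
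$$\Omega=\{x\mid g_j(x)\le0,\ j=1,\dots,p\},\qquad \operatorname{res}(x)=\max_j\,[g_j(x)]_+ .$$
The linearized cone is $L_\Omega(x)=\{d\mid\nabla g_j(x)\cdot d\le0\text{ whenever }g_j(x)=0\}$. A feasible $x$ is a KKT point if and only if $\nabla f(x)\cdot d\ge0$ for all $d\in L_\Omega(x)$. Abadie's CQ (ACQ) is the equality $T_\Omega(x)=L_\Omega(x)$.

**Definition 1.** *LEB holds at $x^*\in\Omega$ if there is $M>0$ such that $d(x,\Omega)\le M\operatorname{res}(x)$ for all $x$ near $x^*$.*

LEB at $x^*$ implies ACQ at all nearby feasible points $x$, since $\operatorname{res}(x+td)=o(t)$ for $d\in L_\Omega(x)$.

**Definition 2.** *A* smooth domain *is a nonempty compact set $\{q\ge0\}$ in a Euclidean space, where $q$ is $\mathcal C^\infty$ and $\nabla q\ne0$ on $\{q=0\}$. A* block *is a finite product of smooth domains.*

Boxes are blocks. We write a block as $Q=\{z\in\mathbb R^m\mid q_l(z)\ge0\ \forall l\}$, with one function for each factor. We take $q_l$ equal to the signed distance near the boundary of its factor, and call $Q\cap\{q_l=0\}$ the $l$-th face. Active gradients are mutually orthogonal, so LICQ holds and
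$$T_Q(z)=\{d\mid\nabla q_l(z)\cdot d\ge0\text{ whenever }q_l(z)=0\}.$$
In particular, $T_Q$ is lower semicontinuous. Suppose that a continuous map on $Q$ is $\mathcal C^1$ in the interior and that its derivative extends continuously to $Q$. Then it is the restriction of a $\mathcal C^1$ map on $\mathbb R^m$ [15].

**Definition 3.** *A $\mathcal C^1$ map $\varphi$ is* exact *from a closed set $X$ onto a closed set $D$ if*
$$\varphi(X)=D\qquad\text{and}\qquad D\varphi(z)\,T_X(z)=T_D(\varphi(z))\quad\text{for all }z\in X.$$
*If $X$ is a block, $\varphi$ is an* exact parametrization *of $D$ on $X$.*

The inclusion $D\varphi(z)T_X(z)\subseteq T_D(\varphi(z))$ already follows from $\varphi(X)\subseteq D$. Compositions of exact maps are exact.

**Lemma 1.** *Let $D$ be described by $\mathcal C^1$ constraints satisfying ACQ at every point, and let $\varphi$ be an exact parametrization of $D$ on $Q$. For any $\mathcal C^1$ function $f$, the problems $\min_Q f\circ\varphi$ and $\min_D f$ are related as follows:*

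1. *$z\in Q$ is a KKT point if and only if $\varphi(z)$ is one;*
2. *$z\in Q$ is a global minimizer if and only if $\varphi(z)$ is one;*
3. *$x\in D$ is a local minimizer if and only if all its preimages in $Q$ are.*

*Proof.* Both statements in item 1 say that $\nabla f(\varphi(z))$ is nonnegative on $D\varphi(z)T_Q(z)=T_D(\varphi(z))$. Item 2 follows from surjectivity, and the "only if" part of item 3 from continuity. Conversely, let $x^\nu\to x$ in $D$ with $f(x^\nu)<f(x)$. Preimages of the $x^\nu$ accumulate at a preimage of $x$, and that point is not a local minimizer. □

## 3 Elimination of variables under LEB

The global theorem requires the relaxed sets $\Omega_\tau=\{x\mid g_j(x)\le\tau\ \forall j\}$, so we carry a parameter through this section.

**Lemma 2.** *If LEB holds at $x^*$, then $d(x,\Omega_\tau)\le2M[\operatorname{res}(x)-\tau]_+$ for all $\tau\ge0$ and all $x$ in a neighbourhood of $x^*$ independent of $\tau$.*

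*Proof.* Let $R=\operatorname{res}(x)>\tau$, and let $\bar x$ be a nearest point of $\Omega$, so that $|\bar x-x|\le MR$. For $x$ near $x^*$, each $\nabla g_j$ varies by at most $1/(2M)$ on the segment $[x,\bar x]$. Hence, for $0\le\lambda\le1$,
$$g_j(x+\lambda(\bar x-x))\le(1-\lambda)g_j(x)+\lambda g_j(\bar x)+\lambda R/2\le(1-\lambda/2)R .$$
The choice $\lambda=\min\{1,2(R-\tau)/R\}$ gives a point of $\Omega_\tau$ within $2M(R-\tau)$ of $x$. □

Let $\mathbb T$ be $\{0\}$ or $[0,\infty)$. A *system* in dimension $k$ is a finite family of inequalities $c_j(\tau,x)\le0$ that are $\mathcal C^1$ near the origin of $\mathbb R\times\mathbb R^k$ and hold at the origin. It has a *uniform error bound* if, for some $M$, every $(\tau,x)\in\mathbb T\times\mathbb R^k$ near the origin lies within $M\max_j[c_j(\tau,x)]_+$ of a solution with the same $\tau$. The empty system has residual zero. Consider two steps.

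E1. Discard the constraints with $c_j(0,0)<0$ or $\nabla_xc_j(0,0)=0$.

E2. Rotate the coordinates $x=(x',t)$ so that $\partial_tc_j(0,0)\ne0$ for all remaining $j$. By the implicit function theorem, each constraint becomes $t\le\alpha_j(\tau,x')$ or $t\ge\beta_i(\tau,x')$, with $\mathcal C^1$ functions vanishing at the origin. Pass to the system in dimension $k-1$ formed by all the inequalities $\beta_i-\alpha_j\le0$.

The *elimination procedure* alternates these steps and ends with E1 in dimension $0$, which leaves the empty system.

**Theorem 1.** *A system has a uniform error bound if and only if each application of E1 in the elimination procedure leaves the solution set in $\mathbb T\times\mathbb R^k$ unchanged near the origin. For $\mathbb T=\{0\}$, this characterizes LEB.*

*Proof.* We treat one step at a time, always near the origin.

*Step E1.* Assume the error bound. Let $(\tau,x)$ be infeasible, and let $(\tau,\bar x)$ be a nearest solution with the same $\tau$. If $\nabla_xc_j(0,0)=0$, then
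$$c_j(\tau,x)\le c_j(\tau,x)-c_j(\tau,\bar x)\le|x-\bar x|/(2M),$$
which is at most half the residual. Constraints inactive at the origin remain negative. So E1 does not change the residual, and it preserves both the solution set and the error bound. Conversely, an error bound for a subsystem with the same solutions is an error bound for the whole system.

*Step E2.* We show that the error bound holds before this step if and only if it holds after it. Put $A=\min\alpha_j$ and $B=\max\beta_i$, with values $+\infty$ and $-\infty$ for empty families. By the mean value theorem, the old residual is comparable to $\max\{0,t-A,B-t\}$. The new residual is $[B-A]_+$.

Assume the old bound. If one family is empty, there is nothing to prove. Otherwise, apply the old bound at $t=A(\tau,x')$. It gives a solution within $C[B-A]_+$, whose first $k-1$ coordinates solve the new system.

Assume the new bound. Since $[B-A]_+\le2\max\{0,t-A,B-t\}$, we can move $x'$ to a solution $\bar x'$ by at most a constant times the old residual. We then move $t$ to the nearest point of the nonempty interval $[B(\tau,\bar x'),A(\tau,\bar x')]$. The $\alpha_j$ and $\beta_i$ are Lipschitz, so this second move obeys the same estimate. □

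**Corollary 1.** *Let LEB hold at $x^*$. In suitable orthonormal coordinates centred at $x^*$, there are finite, possibly empty, families of $\mathcal C^1$ functions $\alpha^k_j,\beta^k_i$ that vanish at the origin and have the following properties for $x$ near $x^*$ and small $\tau\ge0$:*

1. *$x\in\Omega_\tau$ if and only if, for $k=1,\dots,n$,*
$$\beta^k_i(\tau,x_{<k})\le x_k\le\alpha^k_j(\tau,x_{<k})\quad\text{for all }i\text{ and all }j;\tag{1}$$
2. *if the first $k-1$ groups of inequalities in (1) hold, then $\beta^k_i(\tau,x_{<k})\le\alpha^k_j(\tau,x_{<k})$ for all $i,j$.*

*Proof.* By Lemma 2, Theorem 1 applies to $g_j(x)-\tau\le0$ with $\mathbb T=[0,\infty)$. The $k$-th group in (1) describes the solution set in dimension $k$. The solution set in dimension $k-1$ is also described by the inequalities $\beta^k_i\le\alpha^k_j$. Both items follow. □

After multiplication by a cutoff, these functions may be taken globally $\mathcal C^1$ and Lipschitz.

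## 4 Exact parametrization of bands

**Definition 4.** *Let $X$ be compact, and let $\{\alpha_j\}$ and $\{\beta_i\}$ be nonempty finite families of $\mathcal C^1$ functions. Put $A=\min_j\alpha_j$ and $B=\max_i\beta_i$. If $B\le A$ on $X$, the set*
$$D=\{(z,t)\mid z\in X,\ B(z)\le t\le A(z)\}$$
*is a* band *over $X$. A point $z\in X$ is* pinched *if $A(z)=B(z)$.*

**Lemma 3.** *A vector $(d,e)$ belongs to $T_D(z,t)$ if and only if $d\in T_X(z)$, $e\le\nabla\alpha_j(z)\cdot d$ whenever $\alpha_j(z)=t$, and $e\ge\nabla\beta_i(z)\cdot d$ whenever $\beta_i(z)=t$.*

*Proof.* Necessity is clear. For sufficiency, take $z^\nu=z+t_\nu d^\nu\in X$ with $d^\nu\to d$. The number $t+t_\nu e$ lies within $o(t_\nu)$ of the nonempty interval $[B(z^\nu),A(z^\nu)]$. □

The obvious parametrization $t=(1-\lambda)B(z)+\lambda A(z)$ has two defects. It is only Lipschitz, and it can lose tangent directions at pinched points, as it does at the apex of $\{0\le t\le z\le1\}$. We shall add nonnegative variables $s$ that supply all tangent directions at $s=0$ and smooth the map for $s\ne0$. We first show how to remove the nonsmoothness that remains at $s=0$.

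### 4.1 Flattening a nonsmooth face

**Lemma 4.** *Let $Q\subset\mathbb R^m$ be a block. For every small $w>0$ there is a smooth family $W^\sigma$, $0\le\sigma\le1$, of diffeomorphisms of $Q\times\mathbb R^{2m}$ such that:*

1. *$W^0$ is the identity, and $W^\sigma(y,v)=(y,v)$ when $|v|\ge w$;*
2. *the derivative of $(W^\sigma)^{-1}$ is $O(1)$ with respect to $(y,v)$ and $O(w)$ with respect to $\sigma$;*
3. *$|DW^1(y,0)\xi|\ge3|\xi|$ for all $y\in Q$ and all $\xi$.*

*Proof.* It suffices to obtain item 1 for $|v|\ge Cw$. Fix a smooth, compactly supported $\kappa:\mathbb R\to\mathbb R$ with $\kappa(0)=0$, $\kappa'(0)=1$ and $\kappa'<1$ on $(0,\infty)$. Define
$$\zeta(y)=\sum_lw\,\kappa\big(q_l(y)/w\big)\nabla q_l(y),\qquad e(y)=w\,E\big((y-\zeta(y))/w\big),$$
where $E(y)=(\cos y_1,\sin y_1,\dots,\cos y_m,\sin y_m)$. Then $|De\,\xi|=|(I-D\zeta)\xi|$. The field $\zeta$ is tangent to the faces. Let $R$ be its time-2 flow, and let $k$ be the time-2 flow of $\dot u=\kappa(u)$.

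Up to $O(w)$, the matrices $DR$ and $I-D\zeta$ multiply the normal to a nearby face $l$ by $k'(q_l/w)$ and $1-\kappa'(q_l/w)$, respectively, and fix the orthogonal complement of these normals. We have $k'(0)=\exp(2)>4$, and $1-\kappa'(u)$ is bounded below by a positive constant for $u>0$ away from $0$. So there is $\Lambda\ge4$ with $k'^2+\Lambda^2(1-\kappa')^2\ge16$ on $[0,\infty)$. For small $w$, the derivative of $y\mapsto(R(y),\Lambda e(y))$ therefore expands all vectors by at least $3$.

Define an $m\times2m$ matrix $\Gamma(y)$ by
$$(DR^{t}DR+\Lambda^2De^{t}De)\,\Gamma=-\Lambda De^{t}.$$
On the $l$-th face, $De\,\nabla q_l=0$ and $\nabla q_l$ is an eigenvector of $DR^tDR$. Hence $\nabla q_l^{\,t}\Gamma=0$ there. Also $\Gamma=O(1)$ and $D\Gamma=O(1/w)$, because the second derivatives of $R$ and $e$ are $O(1/w)$.

Let $\chi(v)$ be a smooth cutoff equal to $1$ for $|v|\le2\Lambda\sqrt m\,w$ and to $0$ for $|v|\ge3\Lambda\sqrt m\,w$, with gradient $O(1/w)$. Let $W^\sigma$ apply, in this order, the time-$\sigma$ flows of
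$$\chi\,(0,\Lambda'v),\qquad\chi\,(\Gamma(y)v,0),\qquad\chi\,(0,\Lambda e(y)),\qquad\chi\,(2\zeta(y),0),$$
where $\Lambda'$ is a constant. These fields are tangent to the faces, have size $O(w)$, and have derivative $O(1)$. This gives items 1 and 2.

Near $v=0$, the last two time-1 flows compose to $F(y,v)=(R(y),v+\Lambda e(y))$. Therefore
$$DW^1(y,0)(\xi_1,\xi_2)=DF(\xi_1,0)+\exp(\Lambda')\,DF(\Gamma\xi_2,\xi_2).$$
The two terms are orthogonal by the definition of $\Gamma$. The first has norm at least $3|\xi_1|$. Since $DF^{-1}=O(1)$, the second has norm at least $3|\xi_2|$ for a large $\Lambda'$ independent of $w$. □

**Lemma 5.** *Let $Q\subset\mathbb R^m$ be a block, $S=[0,\delta]^N$, and $\Psi:Q\times S\to D$ a continuous map with $\Psi(Q\times\{0\})=D$. Assume that:*

1. *$\Psi(y,s)$ is $\mathcal C^1$ where $s\ne0$, $D_y\Psi$ is bounded there, and $D_s\Psi$ extends continuously to $Q\times S$;*
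2. *$D_s\Psi(y,0)\,\mathbb R^N_+\supseteq T_D(\Psi(y,0))$ for all $y$;*
3. *for $s\ne0$, every vector of $T_D(\Psi(y,s))$ equals $D\Psi(y,s)(\xi,-\gamma s)$ for some $\xi\in T_Q(y)$ and $\gamma\ge0$.*

*Then $D$ has an exact parametrization on the product of $Q$ and a box.*

*Proof.* On $Q_1=Q\times[-1,1]^{2m}\times[0,\delta/2]^N$, define
$$\Psi_1(y,v,s)=\Psi\Big(y,\ s+\tfrac{\delta}{4m}|v|^2(1,\dots,1)\Big).$$
Outside $K_0=\{v=0,\ s=0\}$, this map is $\mathcal C^1$ with bounded derivative. There it maps tangent cones onto tangent cones, by assumption 3 and the tangent directions $(\xi,-\gamma v/2,-\gamma s)$.

Choose widths $w_j$ inductively, with families $W_j^\sigma$ given by Lemma 4. We require $w_0\le1$, $w_{j+1}\le w_j/4$, and
$$\|DW_j^1(y,v)^{-1}\|\le1/2\quad\text{when }|v|\le w_{j+1}.\tag{2}$$
Write $r=\sum_ks_k$. Let $\sigma_j(r)\in[0,1]$ be smooth, equal to $1$ for $r\le\sqrt{w_j}/2$ and to $0$ for $r\ge\sqrt{w_j}$, with $\sigma_j'=O(w_j^{-1/2})$. Starting from $u_0=u=(y,v)$, define
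$$u_{j+1}=\big(W_j^{\sigma_j(r)}\big)^{-1}(u_j),\qquad\Sigma(u,s)=\big(\lim_ju_j,\ s\big).$$
Each map $(u,s)\mapsto(u_j,s)$ is a diffeomorphism of $Q_1$, and $|u_{j+1}-u_j|=O(w_j)$. So $\Sigma$ is continuous and onto. We claim that $\varphi=\Psi_1\circ\Sigma$ is the required map.

Write $u_j=(y_j,v_j)$, and call step $j$ *live* if $|v_j|\le w_j$ and $r\le\sqrt{w_j}$. If step $j$ is not live, then it and all later steps are the identity, and are not live, in a neighbourhood of the point. In that case $\Sigma$ is a local diffeomorphism of $Q_1$ with value outside $K_0$. Thus $\varphi$ is $\mathcal C^1$ and maps tangent cones onto tangent cones outside the closed set $K\subseteq\{s=0\}$ where all steps are live. Moreover, $\Sigma(K)\subseteq K_0$.

Suppose that $j$ is the last live step at a point. For $i<j$ we then have $\sigma_i=1$, $\sigma_i'=0$ and $|v_{i+1}|\le w_{i+1}$. By (2) and Lemma 4, the derivative of $\lim_iu_i=u_{j+1}$ is $O(2^{-j})$ in $u$ and $O(\sqrt{w_j})$ in $s$.

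At a point of $K$, all the inequalities $|v_j|\le w_j$ are strict, since equality would give $v_{j+1}=v_j$ and step $j+1$ would not be live. Hence the last live index tends to infinity as one approaches $K$. It follows that $D\varphi$ extends continuously to $K$, with value $(0,D_s\Psi(y^*,0))$ where $\Sigma=(y^*,0,0)$. Since $K$ lies in the boundary of $Q_1$, the map $\varphi$ is $\mathcal C^1$ on $Q_1$. Assumption 2 gives exactness on $K$. □

### 4.2 Supplying the tangent directions

Let $D$ be a band over a block $Q\subset\mathbb R^m$. The directional derivative $A'(z;d)$ is the minimum of $\nabla\alpha_j(z)\cdot d$ over the indices with $\alpha_j(z)=A(z)$, and $B'(z;d)$ is the corresponding maximum. If $z$ is pinched and $d\in T_Q(z)$, then $B'(z;d)\le A'(z;d)$, because $A-B$ attains its minimum on $Q$ at $z$. Define the polyhedral cone
$$\mathcal T(z)=\{(d,b,a)\mid d\in T_Q(z),\ b\ge B'(z;d),\ a\le A'(z;d),\ \text{and }b\le a\text{ if }z\text{ is pinched}\}.$$
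Its projection onto the first component is $T_Q(z)$.

**Lemma 6.** *There are finitely many continuous maps $(Y_k,b_k,a_k):Q\to\mathbb R^{m+2}$, $k=1,\dots,N$, whose values generate the cone $\mathcal T(z)$ at every $z\in Q$.*

*Proof.* We first show that $\mathcal T$ is lower semicontinuous. Let $(d,b,a)\in\mathcal T(z)$ and $z^\nu\to z$, and choose $d^\nu\in T_Q(z^\nu)$ with $d^\nu\to d$. Active index sets can only shrink near $z$. Hence $A'(z^\nu;d^\nu)\ge a-o(1)$ and $B'(z^\nu;d^\nu)\le b+o(1)$. If $z^\nu$ is not pinched, we decrease $a$ and increase $b$ by $o(1)$. If $z^\nu$ is pinched and $\nu$ is large, then $z$ is pinched and $b\le a$. In that case we project both numbers onto $[B'(z^\nu;d^\nu),A'(z^\nu;d^\nu)]$, which moves them by $o(1)$.

List the coordinate vectors of $\mathbb R^{m+2}$ and the normals of all the linear inequalities that can occur in $\mathcal T(z)$. These are finitely many continuous functions of $z$. Form the generalized cross products of any $m+1$ of them, with both signs. The intersection of $\mathcal T(z)$ with an orthant is generated by its extreme rays, and each such ray is orthogonal to $m+1$ independent vectors of the list. So $\mathcal T(z)$ is generated by those cross products that belong to it.

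Fix one cross product $X(z)$ and one pattern, specifying the active $q_l,\alpha_j,\beta_i$ and whether the point is pinched. The set $Z$ of points that have this pattern and satisfy $X(z)\in\mathcal T(z)$ is closed in some relatively open set $O\subseteq Q$.

By Michael's theorem [11], a continuous selection of a lower semicontinuous map with nonempty closed convex values in a Euclidean space extends from a closed subset of a metric space to the whole space. Extend $X|_Z$ to a selection $\tilde X$ of $\mathcal T$ on $O$. Multiply it by $\min\{1,d(z,Q\setminus O)\}/(1+|\tilde X|)$, and extend it by zero to $Q$. The finitely many maps obtained in this way are as required. □

**Theorem 2.** *If a compact set $X$ has an exact parametrization on a block $Q$, then every band over $X$ has one on the product of $Q$ and a box.*

*Proof.* Let $\varphi$ parametrize $X$. By Lemma 3, $(z,t)\mapsto(\varphi(z),t)$ is exact from the band over $Q$ with bounds $\alpha_j\circ\varphi$ and $\beta_i\circ\varphi$ onto the given band. So we may assume that $X=Q$.

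We take the bounds, and continuous extensions of the maps in Lemma 6, to have compact support in $\mathbb R^m$. Put
$$G_{ij}=\alpha_j-\beta_i,\qquad\mu_{jk}=[\nabla\alpha_j\cdot Y_k-a_k]_+,\qquad\nu_{ik}=[b_k-\nabla\beta_i\cdot Y_k]_+ .$$
Let $\omega$ be a common modulus of continuity of $\nabla\alpha_j,\nabla\beta_i,Y_k,a_k,b_k,\mu_{jk},\nu_{ik}$. We can arrange that, on $Q$,
$$\begin{gathered}\mu_{jk}+\nu_{ik}\le\nabla G_{ij}\cdot Y_k+\omega(G_{ij}),\\ |\nabla\alpha_j\cdot Y_k-\mu_{jk}-a_k|\le\omega(\alpha_j-A),\qquad|\nabla\beta_i\cdot Y_k+\nu_{ik}-b_k|\le\omega(B-\beta_i).\end{gathered}\tag{3}$$
Indeed, by the definition of $\mathcal T$, each inequality holds where the argument of $\omega$ vanishes, and $Q$ is compact. Now pass to a concave majorant, add $r$, and average $\omega(ur)$ over $u\in[1,2]$. We may then assume that $\omega$ is concave, increasing and $\mathcal C^1$ on $(0,\infty)$, with $\omega(r)\ge r$ and $\omega(0+)=0$.

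For $s\in S\setminus\{0\}$, where $S=[0,\delta]^N$, set
$$r=\sum_ks_k,\qquad\varepsilon=\omega(r)^{1/7},\qquad\eta=r\varepsilon^6,\qquad\theta(r)=r\varepsilon^4 .$$
Concavity gives $\varepsilon^e\le(r\varepsilon^e)'\le2\varepsilon^e$ for $1\le e\le7$. Throughout, $\delta$ is sufficiently small, and hence so is $\varepsilon$.

A superscript $r$ denotes mollification at scale $r$. If $F$ has modulus $\omega$, then $F^r-F=O(\varepsilon^7)$, and the derivatives of $F^r$ in $z$ and $r$ are $O(\varepsilon^7/r)$.

*Step 1: moving the base point.* Define
$$V(z,s)=\sum_k(s_k+r\varepsilon)\,Y_k^r(z).$$
Then $V=O(r)$, $D_zV=O(\varepsilon^7)$ and $\partial_{s_k}V=Y_k(z)+O(\varepsilon)$. By the contraction principle and the implicit function theorem, the equation $y=z-V(z,s)$ has a unique solution $z=Z(y,s)$, which is $\mathcal C^1$ and satisfies
$$Z=y+O(r),\qquad D_yZ=O(1),\qquad\partial_{s_k}Z=Y_k(Z)+O(\varepsilon).\tag{4}$$
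Let $\mathcal E=\{(z,s)\mid s\in S\setminus\{0\},\ y=z-V(z,s)\in Q\}$.

On the $l$-th face, the numbers $\nabla q_l\cdot Y_k$ are nonnegative. Their sum is positive because the $Y_k$ generate $T_Q$, and it is bounded away from zero by compactness. Also,
$$D_sV\,s=\sum_k\big(s_k+r(r\varepsilon)'\big)Y_k^r+O(r\varepsilon^7).$$
Therefore, if $(z,s)\in\mathcal E$ and $y$ is within $O(r)$ of the $l$-th face,
$$\nabla q_l(y)\cdot V\ge cr\varepsilon,\qquad\nabla q_l(y)\cdot D_sV\,s\ge cr\varepsilon .\tag{5}$$

By the first inequality and Taylor's formula, $Q$ contains a ball of radius $cr\varepsilon$ about $z$. By the second, the path $z-V(z,\sigma s)$ moves strictly inwards at any boundary point as $\sigma$ decreases. Thus
$$(z,s)\in\mathcal E\quad\Longrightarrow\quad(z,\sigma s)\in\mathcal E\ \text{ for }0<\sigma\le1.\tag{6}$$

*Step 2: estimates on the gaps.* On $\mathcal E$, with all functions evaluated at $z$,
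$$\sum_k(s_k+r\varepsilon)(\mu_{jk}+\nu_{ik})\le G_{ij}+Cr\varepsilon^7.\tag{7}$$
The left side is $O(r)$, so in proving this we may assume that $G_{ij}(z)=O(r)$. Then (7) follows from the first inequality in (3) and
$$0\le G_{ij}(y)=G_{ij}(z)-\nabla G_{ij}(z)\cdot V+O(r\varepsilon^7).$$
Using (7), and the nonnegativity of $G_{ij}$ on the ball from Step 1, we also get
$$\mu_{jk}+\nu_{ik}+|\nabla G_{ij}|\le C\Big(\frac{G_{ij}}{r\varepsilon}+\varepsilon^6\Big).\tag{8}$$

Define the shifts
$$\ell_j=\sum_ks_k\mu_{jk}^r+2\eta,\qquad\ell_i^-=\sum_ks_k\nu^r_{ik}+2\eta .$$
Since $s_k+r\varepsilon\ge(1+\varepsilon)s_k$, inequality (7) gives
$$G_{ij}-\ell_j-\ell_i^-\ge\tfrac12\varepsilon G_{ij}-5\eta\quad\text{on }\mathcal E.\tag{9}$$

*Step 3: moving and smoothing the bounds.* Define $\hat A(z,s)$ and $\hat B(z,s)$ as the unique solutions of
$$\sum_j[\hat A-\alpha_j+\ell_j]_+^2=\eta^2,\qquad\sum_i[\beta_i+\ell_i^--\hat B]_+^2=\eta^2 .$$
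They are $\mathcal C^1$ by the implicit function theorem. We state the estimates for the upper bound; those for the lower bound are symmetric. First,
$$\min_j(\alpha_j-\ell_j)<\hat A\le\min_j(\alpha_j-\ell_j)+\eta<A.\tag{10}$$

Differentiation gives $d\hat A=\sum_j\pi_j\,d(\alpha_j-\ell_j)+\pi_0\,d\eta$. Here $0<\pi_0\le1$, and the $\pi_j$ are nonnegative weights with sum $1$. Moreover, $\pi_j>0$ only if $\alpha_j-\ell_j<\hat A<A$. Hence
$$\nabla_z\hat A=\sum_j\pi_j\nabla\alpha_j+O(\varepsilon^7),\qquad\partial_{s_k}\hat A=-\sum_j\pi_j\mu_{jk}+O(\varepsilon^6).\tag{11}$$
Since $\mu^r_{jk}\ge0$, we also have
$$D_s\hat A\,s\le Cr\varepsilon^7-r\eta'<0.\tag{12}$$
An index with $\pi_j>0$ satisfies $\alpha_j-A=O(r)$. So (3) and (11) yield
$$\partial_{s_k}\hat A+\nabla_z\hat A\cdot Y_k=a_k+O(\varepsilon)\quad\text{on }\mathcal E.\tag{13}$$

*Step 4: preventing the bounds from crossing.* Where the band is thin, $\hat A$ may fall below $\hat B$. We prevent this by shortening $s$. For $(z,s)\in\mathcal E$ with $z$ not pinched, put
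$$H(z)=\Big(\sum_{i,j}1/G_{ij}(z)\Big)^{-1},$$
so that $c(A-B)\le H\le A-B$. Define $\rho=\rho(z,r)$ by
$$\theta(\rho)=\begin{cases}\theta(r)&\text{if }\theta(r)\le H,\\ 2H-H^2/\theta(r)&\text{if }\theta(r)>H.\end{cases}$$
The two branches agree to first order where they meet. Thus $\rho$ is $\mathcal C^1$, with $0<\rho\le r$, $\partial_r\rho>0$ and $\theta(\rho)<2H$. Set
$$\tilde s=\rho s/r,\qquad\tilde A(z,s)=\hat A(z,\tilde s),\qquad\tilde B(z,s)=\hat B(z,\tilde s).$$

By (6), Steps 2 and 3 apply at $(z,\tilde s)$, with $\rho$ and $\tilde\varepsilon=\omega(\rho)^{1/7}\le\varepsilon$ in place of $r$ and $\varepsilon$. Since $G_{ij}\ge H>\rho\tilde\varepsilon^4/2$, the right side of (9) is positive there. By (10) and (12),
$$B<\tilde B<\tilde A<A,\qquad D_s\tilde A\,s<0<D_s\tilde B\,s.\tag{14}$$
At pinched points, set $\tilde A=\tilde B=A$.

We claim that $\tilde A$ is $\mathcal C^1$ on $\mathcal E$, has bounded derivative, and satisfies (13). Where $\theta(r)\le H$, this follows from Step 3.

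Suppose that $\theta(r)>H>0$. Then $\theta(\rho)\ge H$, so $A-B=O(\rho\tilde\varepsilon^4)$. Choose $i_0,j_0$ with $\beta_{i_0}(z)=B(z)$ and $\alpha_{j_0}(z)=A(z)$. If $j=j_0$, or if $\pi_j>0$ at $(z,\tilde s)$, then $G_{i_0j}-\ell_j<A-B$. So (9) gives $G_{i_0j}=O(\rho\tilde\varepsilon^3)$, and (8) gives $\mu_{jk}+|\nabla G_{i_0j}|=O(\tilde\varepsilon^2)$. By (11), at $(z,\tilde s)$,
$$D_s\hat A=O(\tilde\varepsilon^2),\qquad\nabla_z\hat A=\nabla\alpha_{j_0}+O(\tilde\varepsilon^2).$$

Next, (8) gives $\nabla H=\sum_{i,j}(H/G_{ij})^2\nabla G_{ij}=O(\tilde\varepsilon^3)$. Using $\theta(u)/u\le\theta'(u)\le2\theta(u)/u$, we obtain
$$|\nabla_z\rho|\le\frac{2|\nabla H|}{\theta'(\rho)}=O(1/\tilde\varepsilon),\qquad\partial_r\rho=\frac{H^2\,\theta'(r)}{\theta(r)^2\,\theta'(\rho)}\le2 .$$
Thus $D_z\tilde s=O(1/\tilde\varepsilon)$ and $D_s\tilde s=O(1)$. The chain rule now gives
$$D_s\tilde A=O(\tilde\varepsilon),\qquad\nabla_z\tilde A=\nabla\alpha_{j_0}(z)+O(\tilde\varepsilon).\tag{15}$$
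Since $a_k=\nabla\alpha_{j_0}\cdot Y_k-\mu_{j_0k}$ at $z$, this proves (13) for $\tilde A$ in this case.

Finally, let $(z,s)\in\mathcal E$ with $z$ pinched. The point $z$ is interior to $Q$, so all active $\alpha_j$ and $\beta_i$ have a common gradient $v$ there. Because $B\le\tilde A\le A$, the function $\tilde A$ is differentiable at $(z,s)$, with derivative $(v,0)$. The definition of $\mathcal T$ forces $a_k=v\cdot Y_k$, so (13) holds. The derivative is continuous along pinched points because active sets can only shrink. Along other points tending to $(z,s)$, we have $H\to0$ and $\rho\to0$, so continuity follows from (15). This proves the claim.

*Step 5: conclusion.* For $(y,\lambda)\in Q\times[0,1]$ and $s\ne0$, put
$$\Psi(y,\lambda,s)=\big(z,\ (1-\lambda)\tilde B(z,s)+\lambda\tilde A(z,s)\big),\qquad z=Z(y,s).$$
This map takes values in the band $D$. By (4) and (10), it extends continuously to $s=0$, with value $(y,(1-\lambda)B(y)+\lambda A(y))$, and this extension is onto $D$. We check the assumptions of Lemma 5 for the block $Q\times[0,1]$.

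By (4) and Step 4, the derivative in $(y,\lambda)$ is bounded and
$$\partial_{s_k}\Psi=\big(Y_k(y),\ (1-\lambda)b_k(y)+\lambda a_k(y)\big)+O(\varepsilon).$$
This gives assumption 1.

At $s=0$, these vectors generate $\{(d,(1-\lambda)b+\lambda a)\mid(d,b,a)\in\mathcal T(y)\}$. For a given $d\in T_Q(y)$, the last component ranges over $[B'(y;d),A'(y;d)]$ if $y$ is pinched. Otherwise it ranges over $[B'(y;d),\infty)$ for $\lambda=0$, over $(-\infty,A'(y;d)]$ for $\lambda=1$, and over $\mathbb R$ for $0<\lambda<1$. Lemma 3 gives assumption 2.

Let $s\ne0$ and $d\in\mathbb R^m$. The velocities
$$\dot s=-\gamma s,\qquad\dot y=(I-D_zV)d+\gamma D_sV\,s$$
produce $\dot z=d$. By (5), $\dot y\in T_Q(y)$ for all large $\gamma$. If $z$ is pinched, the last component of $\dot\Psi$ is $v\cdot d$, and we obtain the whole tangent cone. Otherwise, that component is a number depending only on $d$ plus
$$-\gamma\big((1-\lambda)D_s\tilde B\,s+\lambda D_s\tilde A\,s\big)+(\tilde A-\tilde B)\dot\lambda .$$
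By (14), it takes every real value. For $0<\lambda<1$, we vary $\dot\lambda$ freely. For $\lambda=1$, we increase the value with $\gamma$ and decrease it with $\dot\lambda\le0$. The case $\lambda=0$ is symmetric. This gives assumption 3, and Lemma 5 completes the proof. □

## 5 Reduction to LICQ

**Theorem 3.** *Let LEB hold at $x^*\in\Omega$. There are arbitrarily small rectangular boxes $P$, possibly rotated, centred at $x^*$ and containing it in their interior, such that $\Omega\cap P$ has an exact parametrization $\varphi$ on some $[0,1]^N$. For every $\mathcal C^1$ objective $f$, the conclusions of Lemma 1 hold for the problems*
$$\min f(\varphi(z))\ \ \text{s.t.}\ \ z\in[0,1]^N\qquad\text{and}\qquad\min f(x)\ \ \text{s.t.}\ \ g(x)\le0,\ x\in P.$$

*Proof.* Apply Corollary 1 with $\tau=0$. Choose $\delta_n>0$ small. Then choose $0<\delta_{k-1}\le\delta_k$ successively, so that $|\alpha^k_j|,|\beta^k_i|\le\delta_k$ whenever $\|x_{<k}\|_\infty\le\delta_{k-1}$. Let $P=\prod_k[-\delta_k,\delta_k]$, and add the bounds $\pm\delta_k$ to the $k$-th group in (1).

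The first group defines an interval or a point, which an affine map on $[0,1]$ parametrizes exactly. By item 2 of Corollary 1, each further group defines a band over the preceding set. The last set is $\Omega\cap P$. So $n-1$ applications of Theorem 2 give $\varphi$.

It remains to check ACQ for the second problem. Let $x\in\Omega\cap P$ and $d\in L_\Omega(x)\cap T_P(x)$. Then $d\in T_\Omega(x)$ by LEB, so $d$ satisfies the linearizations of all active inequalities in (1). Repeated use of Lemma 3 gives $d\in T_{\Omega\cap P}(x)$. □

### 5.1 Compact feasible sets

In general, no single direction can be used for elimination on all of $\Omega$. We therefore pass from a smooth neighbourhood of $\Omega$ to $\Omega$ itself through a chain of points, each constructed in one local coordinate system.

**Theorem 4.** *Let $\Omega$ be nonempty and compact, and let LEB hold at all its points. Then $\Omega$ has an exact parametrization $\varphi$ on $U\times[0,1]^N$, for some $N$ and some smooth domain $U=\{q\ge0\}\subset\mathbb R^n$. For every $\mathcal C^1$ objective $f$, the problem*
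$$\min f(\varphi(u,z))\quad\text{s.t.}\quad q(u)\ge0,\quad z\in[0,1]^N$$
*has a compact feasible set, satisfies LICQ at every feasible point, and is related to* (NLP) *as in Lemma 1.*

*Proof.* *Step 1: local coordinates and the domain $U$.* Cover $\Omega$ by open sets $O_1,\dots,O_m$ on which Corollary 1 holds. Let $L\ge1$ be a Lipschitz constant, in the $\ell_1$-norm, of all the functions in (1). Set $L_k=L(1+L_1+\dots+L_{k-1})$ for $k=1,\dots,n$. In the coordinates of $O_i$, define the norm $\|v\|_i=\max_k|v_k|/L_k$.

Take smooth functions $\psi_i\ge0$ with compact support in $O_i$ and $\sum_i\psi_i=1$ near $\Omega$. Choose a compact neighbourhood $\mathcal N$ of $\Omega$ on which this identity holds and $d(x,\Omega)\le M\operatorname{res}(x)$. Fix $C_1\ge M$ with $|v|\le C_1\|v\|_i$ for all $i$. From now on, $\delta>0$ is small and $o(\cdot)$ refers to $\delta\to0$.

Let $F=\sum_j[g_j]_+^2$, and take a $\mathcal C^\infty$ function $\tilde F$ within $\delta^3$ of $F$ in the $\mathcal C^1$-norm on $\mathcal N$. Set
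$$U=\{u\in\mathcal N\mid\tilde F(u)\le\delta^2/2\}.$$
Then $\Omega\subseteq U$ and $\operatorname{res}<\delta$ on $U$. In particular, $U$ lies in the interior of $\mathcal N$.

Suppose that $u\in U$ satisfies $\tilde F(u)=\delta^2/2$, and that $x\in\Omega$ satisfies $|x-u|\le C_1\delta$. Then $\nabla g_j(u)\cdot(x-u)\le-g_j(u)+o(\delta)$, and hence
$$\nabla\tilde F(u)\cdot(x-u)\le-2F(u)+o(\delta^2)\le-\delta^2/2,\qquad|\nabla\tilde F(u)|\le C\delta.\tag{16}$$
Such an $x$ exists by the error bound. Thus $U$ is a smooth domain.

*Step 2: the set of chains.* Put $\tau_i(u)=\delta\sum_{l>i}\psi_l(u)$, so that $\tau_0=\delta$ and $\tau_m=0$ on $U$. Let $\mathcal G$ be the set of chains $(x^0,\dots,x^m)$ with $u=x^0\in U$ and
$$x^i\in\Omega_{\tau_i(u)},\qquad\|x^i-x^{i-1}\|_i\le\delta\psi_i(u),\qquad i=1,\dots,m.\tag{17}$$
We show that $\mathcal G$ is obtained from $U$ by forming $mn$ successive bands, where $x^i$ is written in the coordinates of $O_i$.

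Let $\chi_i$ be a smooth cutoff with values in $[0,1]$, compactly supported in $O_i$ and equal to $1$ on the support of $\psi_i$. Give the coordinate $x^i_k$ the bounds $x^{i-1}_k\pm L_k\delta\psi_i(u)$. For each upper bound $\alpha$ in the $k$-th group of (1) on $O_i$, add the upper bound
$$\chi_i(u)\,\alpha\big(\tau_i(u),x^i_{<k}\big)+(1-\chi_i(u))\,x^{i-1}_k,$$
and proceed likewise with the lower bounds. Suppose that all earlier coordinates satisfy their bounds. By induction, $x^{i-1}\in\Omega_{\tau_{i-1}(u)}$. All points of the chain stay within $C_1\delta$ of $u$, so Corollary 1 applies whenever $\chi_i(u)>0$.

If $\chi_i(u)<1$, then $\psi_i(u)=0$ and $\tau_i(u)=\tau_{i-1}(u)$. The first pair of bounds forces $x^i=x^{i-1}$, and this point satisfies the other bounds and (17).

If $\chi_i(u)=1$, the bounds express exactly (17). By item 2 of Corollary 1, those taken from (1) define a nonempty interval. Since $\tau_{i-1}-\tau_i=\delta\psi_i$, the number $x^{i-1}_k$ lies within
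$$L(1+L_1+\dots+L_{k-1})\,\delta\psi_i(u)=L_k\delta\psi_i(u)$$
of that interval. So the bounds on $x^i_k$ are compatible.

Each step is therefore a band. By Theorem 2, $\mathcal G$ has an exact parametrization on the product of $U$ and a box.

*Step 3: the last point of the chain.* It remains to show that $(x^0,\dots,x^m)\mapsto x^m$ is exact from $\mathcal G$ onto $\Omega$. It takes values in $\Omega$ because $\tau_m=0$, and constant chains show that it is onto.

Fix a chain. Let $I=\{i\mid\psi_i(u)>0\}$ and $i^*=\max I$. For $i\in I$, put $e^i=(x^i-x^{i-1})/(\delta\psi_i(u))$, so that $\|e^i\|_i\le1$. Fix $K\ge2$ with $\|\cdot\|_i\le(K-1)\|\cdot\|_l$ for all $i,l$. Starting from $v^m=0$, define backwards
$$v^{i-1}=\begin{cases}K^{m-i+1}e^i&\text{if }i\in I,\\ v^i&\text{if }i\notin I,\end{cases}\qquad\text{and put}\qquad w^i=v^i+\Lambda\,\frac{x^m-x^i}{\delta}.$$
The vectors $v^i$ are bounded independently of $\delta$. By (16), we can choose $\Lambda>0$, independent of $\delta$, so that $\nabla\tilde F(u)\cdot w^0<0$ if $u\in\partial U$. Then $w^0=O(1)$, and the derivatives of $\tau_i$ and $\delta\psi_i$ along $w^0$ are $O(\delta)$.

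Let $i\in I$. Let $\ell$ be one of the linear forms $\pm v_k/L_k$ defining $\|v\|_i$, and suppose that it is active, so that $\ell(e^i)=1$. Then
$$\ell(w^i-w^{i-1})\le(K-1)K^{m-i}-K^{m-i+1}-\Lambda\psi_i(u)\le-1 .$$

Next, let $1\le i<i^*$ and $g_j(x^i)=\tau_i(u)$. Let $l$ be the first element of $I$ after $i$. Then $x^i=x^{l-1}$ and $g_j(x^l)-g_j(x^i)\le-\delta\psi_l(u)$. Hence $\nabla g_j(x^i)\cdot e^l\le-1+o(1)\le-1/2$. Similarly, $g_j(x^m)-g_j(x^i)\le-\tau_i(u)$ and $|x^m-x^i|\le C_1\tau_i(u)$ give $\nabla g_j(x^i)\cdot(x^m-x^i)\le0$. Together, these estimates give
$$\nabla g_j(x^i)\cdot w^i\le-1 .$$
For small $\delta$, all the active constraints just considered thus have strictly negative derivative along $w$.

Now let $d\in T_\Omega(x^m)$, with $x^m+t_\nu d^\nu\in\Omega$ and $d^\nu\to d$. For $i\ge i^*$, where $x^i=x^m$ and $w^i=0$, move $x^i$ to $x^m+t_\nu d^\nu$. For $i<i^*$, move $x^i$ to $x^i+t_\nu\gamma w^i$.

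The differences $x^i-x^{i-1}$ with $i\notin I$ remain zero, and the points with $i\ge i^*$ remain in $\Omega$. For large $\gamma$, every other active constraint has negative derivative. So the new chains belong to $\mathcal G$ for large $\nu$, and $d$ is the last component of a tangent vector of $\mathcal G$.

Composing the two exact maps gives $\varphi$. Since LEB implies ACQ, Lemma 1 applies. □

**Remark 1.** The map $\varphi$ does not depend on $f$. Every Fritz John point of the new problem is a KKT point, and so is mapped to a KKT point of (NLP). In the original variables, by contrast, a point where MFCQ fails is a Fritz John point for every objective.

### 5.2 Limits of the results

**Example 2** (a box alone does not suffice globally)**.** Suppose that $\varphi$ is an exact parametrization of the unit circle on a box $Q$. Write $\varphi=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ of class $\mathcal C^1$. At a maximizer $z$ of $\vartheta$ we have $D\vartheta(z)T_Q(z)\subseteq(-\infty,0]$. So the image of $T_Q(z)$ is not the whole tangent line, a contradiction.

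**Example 3** (ACQ cannot replace LEB)**.** Consider
$$g_1(x)=x_2-x_1^2\le0,\qquad g_2(x)=x_2(x_1^2-x_2)\le0 .$$
The feasible set is the union of the half-plane $x_2\le0$ and the parabola $x_2=x_1^2$. ACQ holds everywhere. On the axis $x_2=0$, both cones are $\{d_2\le0\}$. At the other points of the parabola, $\nabla g_2=-x_2\nabla g_1$ and both cones are the tangent line.

Suppose that a compact feasible neighbourhood of the origin has an exact parametrization on $Q$. Along a subsequence, preimages $z^\nu$ of $(1/\nu,1/\nu^2)$ converge to a preimage $z$ of the origin. Choose $d\in T_Q(z)$ with $D\varphi(z)d=(0,-1)$, and $d^\nu\in T_Q(z^\nu)$ with $d^\nu\to d$. The vectors $D\varphi(z^\nu)d^\nu$ are tangent to the parabola, so their limit is horizontal. This is a contradiction.

**Example 4** ($\mathcal C^2$ is impossible, even with MFCQ in place of LICQ)**.** For $y\in\mathbb R^2$, let
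$$B(y)=3|y_1^2-y_2^2|,\qquad A(y)=5y_1^2+5y_2^2-8|y_1y_2| .$$
The set $\Omega=\{(y,t)\mid B(y)\le t\le A(y)\}$ is defined by four quadratic inequalities. The differences between upper and lower bounds are $2(y_1\pm2y_2)^2$ and $2(2y_1\pm y_2)^2$. So $B\le A$ everywhere, and adjusting $t$ proves LEB. Also, $T_\Omega(0)=\mathbb R^2\times\{0\}$.

No quadratic form $ay_1^2+by_1y_2+cy_2^2$ lies between $B$ and $A$. Such a form would equal $9$ at $(2,\pm1)$ and $(1,\pm2)$, which forces $a=c=9/5$. But $a\ge B(1,0)=3$.

Let $X$ be defined by $\mathcal C^2$ constraints satisfying MFCQ at $z^*$. Suppose that $\varphi$ is $\mathcal C^2$, with $\varphi(X)\subseteq\Omega$, $\varphi(z^*)=0$ and $D\varphi(z^*)T_X(z^*)=T_\Omega(0)$. We eliminate the equalities by a $\mathcal C^2$ chart, after which the convex cone $T=T_X(z^*)$ has nonempty interior. Hence $D\varphi_3(z^*)=0$. Put $J=D(\varphi_1,\varphi_2)(z^*)$ and $\Phi(d)=\frac12D^2\varphi_3(z^*)(d,d)$. Taylor's formula gives
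$$B(Jd)\le\Phi(d)\le A(Jd)\quad\text{for all }d\in T.$$
Since $JT=\mathbb R^2$, there is $d_0\in\operatorname{int}T$ with $Jd_0=0$. Let $R$ be a linear right inverse of $J$. For small $y$, the polynomial $\Phi(d_0+Ry)$ lies between $B(y)$ and $A(y)$. It is therefore a quadratic form, and by homogeneity it lies between them everywhere. This is a contradiction.

## 6 Conclusions

With operations O1 and O2 alone, the gap between LEB and MFCQ cannot be closed. Exact substitutions close it and reach LICQ. Locally, every $\mathcal C^1$ problem with LEB becomes a box-constrained problem whose KKT points are precisely the preimages of the original ones. For a compact feasible set with LEB everywhere, one further smooth inequality suffices globally. The underlying reason is that LEB is preserved by Fourier–Motzkin elimination, so the degeneracy can be treated one variable at a time.

We do not propose the general construction as a numerical procedure. The number of variables grows quickly, and Lemma 5 uses an infinite composition of maps. We have not determined whether $\varphi$ can have a Lipschitz derivative when the data are $\mathcal C^2$, or whether it can be semialgebraic when they are polynomial. It would also be useful to identify classes of problems that, like Example 1, have small explicit exact parametrizations.
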